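# Nearly Tight Entry Bounds for Sublinear Optimization over a Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear time algorithms for semidefinite programming read only part of the constraints, and lower bounds on that part have been proved one feasible set at a time. We give a lower bound, and a nearly matching upper bound, for every compact convex set $K$ that contains the origin and lies in the unit ball of $\mathbb{R}^d$. The problem is to maximize over $K$, to within $\epsilon$, the minimum of $m\ge\epsilon^{-2}$ affine functions with gradients of norm at most one. Up to polylogarithmic factors and an additive $m+d$, a randomized algorithm needs $mV+W$ entries. Here $V$ measures how many coordinates of a point of $K$ can be large, and $W$ is a Rademacher width of $K$ on random sets of coordinates. The upper bound counts entries and does not bound running time. For positive semidefinite $n\times n$ matrices in the Schatten-$\nu$ unit ball, with $1\le\nu\le2$, small $\epsilon$ and $m,n\ge\epsilon^{-2}$, the answer is $\tilde\Theta(m/\epsilon^2+n^2/\epsilon^\nu)$.

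## 1 Introduction

A semidefinite program (SDP) can be approximated without reading most of it. Garber and Hazan [1] showed this for $m$ constraints of unit Frobenius norm over the $n\times n$ positive semidefinite matrices of trace at most one. Their algorithm takes time $\tilde O(m/\epsilon^2+n^2/\epsilon^5)$, and they state a lower bound of $\Omega((m+n^2)/\epsilon^2)$. For learning pseudo-metrics they bound the Frobenius norm of the solution instead of its trace.

In both cases the domain is a proper subset of a Euclidean ball, and the sampling steps are designed for that ball. The shape of the domain enters through the projection step. This raises the question of how much reading the shape can save. A hard instance for one domain says little about another, because the constraints that define the domain may let a few entries reveal where the others are.

In this work we answer the question for all compact convex subsets of the unit ball of $\mathbb{R}^d$ that contain the origin. Let $Q$ be the number of entries needed to solve a program with $m\ge\epsilon^{-2}$ affine constraints. We define two geometric parameters $V$ and $W$ of the domain and prove that

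$$Q+m+d=\tilde\Theta(mV+W+m+d).$$

The additive terms are the cost of touching each constraint once and writing down a solution. The lower bound is also a lower bound on time. The upper bound allows unlimited computation, so it marks the limit of any argument that counts entries.

We then evaluate the formula on semidefinite domains. Suppose that the domain is defined by conditions on eigenvalues, is closed downwards, and contains the trace-bounded cone. For small $\epsilon$ and $m,n\ge\epsilon^{-2}$, the coefficient of $n^2$ is then the largest numerical rank of a matrix in the domain.

### 1.1 Related Work

Sublinear algorithms for matrix games begin with Grigoriadis and Khachiyan [2]. Clarkson, Hazan and Woodruff [3] obtained $\tilde O((m+d)/\epsilon^2)$ for the Euclidean ball, with matching lower bounds. Other norm balls and sparse inputs are treated in [4, 5]. After [1], Garber and Hazan proved an $\Omega((m+n^2)/\epsilon^2)$ bound for SDP over the Frobenius ball [6], and gave further algorithms and lower bounds for the spectrahedron [7]. We know of no earlier characterization for general domains. The gain from a domain smaller than the natural ball has recently been studied for first-order oracles, which return a whole gradient per query [8].

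Our parameter $W$ is a trimmed relative of one that Bourgain, Dirksen and Nelson [9] introduced for sparse dimensionality reduction. Several tools are borrowed.

- The dual step of our algorithm is from [3], and the hidden-entry instances are adapted from [3, 6].
- Passing to a prior is Yao's principle [10], used for regret bounds in [11].
- Potentials defined by backward induction on a game of signs follow [12]. Comparing an adaptive choice of coordinates with a random set is in the spirit of [13].
- The lower bound uses Newman's derandomization [14] and a variant of Dudley's chaining [15].

## 2 Preliminaries

We write $x(j)$ for a coordinate of $x$, $\|x\|$ for its Euclidean norm, and $x_J$ for $x$ with the coordinates outside $J$ set to zero. Let $z_+=\max\{z,0\}$ and $\mathrm{clip}(z,c)=\min\{c,\max\{-c,z\}\}$. Throughout, $0<\epsilon\le1/2$ and $\ell=\lceil C_0\ln(md/\epsilon)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\ell$. No hidden constant depends on the domain.

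A *domain* is a compact convex subset $K$ of the unit ball of $\mathbb{R}^d$ with $0\in K$. We consider the problem

$$\sigma=\max_{x\in K}f(x),\qquad f(x)=\min_{i\in[m]}\,(a_i\cdot x-b_i),\qquad \|a_i\|\le1,\quad |b_i|\le1. \tag{1}$$

The algorithm knows $K$ and $b$, and reads entries $a_i(j)$ adaptively. We view the $a_i$ as the rows of a matrix. Let $Q$ be the least worst-case number of entries with which a randomized algorithm finds, on every instance and with probability at least $2/3$, a point $x\in K$ with $f(x)\ge\sigma-\epsilon$. The max-min problem of [1] has $b=0$. As in [6], our lower bounds use the offsets.

**Rademacher widths.** For a bounded $L\subseteq\mathbb{R}^d$, a set $J\subseteq[d]$ and independent uniform signs $s(j)$, let

$$R(L,J)=\mathbb{E}\sup_{x\in L}\sum_{j\in J}s(j)x(j).$$

This is monotone in both arguments, subadditive in $J$, additive under Minkowski sums, and unchanged by taking the convex hull of $L$. We use three more standard facts [15].

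- **(F1)** If $L$ is finite, then $R(L,J)\le\sqrt{2\ln|L|}\,\max_{x\in L}\|x_J\|$.
- **(F2)** For independent symmetric $\xi(j)$, we have $\mathbb{E}\sup_{x\in L}\sum_{j\in J}\xi(j)x(j)\le\mathbb{E}\max_j|\xi(j)|\cdot R(L,J)$.
- **(F3)** A sum $Z$ of independent $[0,1]$-valued variables satisfies $\Pr[Z\ge2\mathbb{E}Z+y]\le e^{-y}$ and $\Pr[Z\le\mathbb{E}Z/2]\le e^{-\mathbb{E}Z/8}$.

**The two parameters.** The *trimmed width* of $K$ on $S\subseteq[d]$ allows coordinates to be discarded at unit cost:

$$\rho(S)=\min_{H\subseteq S}\Big\{|H|+\frac{R(K,S\setminus H)}{\epsilon}\Big\}.$$

Let $S_p$ contain each coordinate independently with probability $p$. Define

$$V=\max_{x\in K}\sum_j\min\Big\{1,\frac{x(j)^2}{\epsilon^2}\Big\},\qquad W=\sup_{0<p\le1}\frac{(\mathbb{E}\rho(S_p))^2}{p}.$$

Always $V\le\epsilon^{-2}$ and $W\le d/\epsilon^2$. Dividing $\epsilon$ by $c\ge1$ multiplies each parameter by at most $c^2$.

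## 3 Bounds for General Domains

Our main result is the following lower bound.

**Theorem 3.1** (Main Theorem). *For every domain and every $m\ge\epsilon^{-2}$,*

$$mV+W=O\big(\ell^4(Q+m+d)\big).$$

The proof hides constraints on a random set of coordinates. An algorithm that reads little finds few nonzero entries, so its outputs lie in a small set. We show that such sets approximate $K$ on the random coordinates at every scale, and this bounds the width of $K$ there.

To match the bound, it suffices by the minimax theorem to handle instances drawn from a known prior. Fix an optimal solution $x^*$ for each instance. Let $\hat x\in K$ denote the conditional mean of $x^*$ given everything seen so far. Algorithm 1 plays $\hat x$ against multiplicative weights. In place of a gradient step, it reads entries of the chosen constraint until that constraint is nearly uncorrelated with $x^*$.

**Algorithm 1** PosteriorMean

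1. Let $T\leftarrow\lceil\ell/\epsilon^2\rceil$ and $w_1\leftarrow\mathbf 1_m$.
2. For $t=1,\dots,T$:
   - (a) Let $x_t\leftarrow\hat x$ and $q_t\leftarrow w_t/\|w_t\|_1$.
   - (b) Choose $j_t=j$ with probability $x_t(j)^2$, and no coordinate with the remaining probability.
   - (c) For all $i$, let $\tilde v_t(i)\leftarrow a_i(j_t)/x_t(j_t)-b_i$. The first term is $0$ if no coordinate was chosen.
   - (d) For all $i$, let $v_t(i)\leftarrow\mathrm{clip}(\tilde v_t(i),1/\epsilon)$ and $w_{t+1}(i)\leftarrow w_t(i)e^{-\epsilon v_t(i)}$.
   - (e) Choose $i_t=i$ with probability $q_t(i)$.
   - (f) While the conditional mean of $a_{i_t}\cdot(x^*-\hat x)$ exceeds $7\epsilon$, read the entry of $a_{i_t}$ given by Lemma 4.6.
3. Return $\bar x=\frac1T\sum_t x_t$.

Entries are stored, so none is read twice.

**Theorem 3.2.** *For every domain and every $m\ge\epsilon^{-2}$, we have $Q=\tilde O(1+mV+W)$.*

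Both parameters are monotone in $K$. Hence, for $m\ge\epsilon^{-2}$, passing to a smaller domain increases $Q+m+d$ by at most a polylogarithmic factor. This is not evident from the definition, since the output must then lie in the smaller set.

## 4 Analysis

Both bounds use the following consequence of convexity.

**Lemma 4.1.** *Let $\epsilon\le\tau\le1$ and $S\subseteq[d]$. Suppose that every $x\in K$ has at most $k$ coordinates $j\in S$ with $|x(j)|\ge\tau$. Then there is $H\subseteq S$ with $|H|\le2k\ell$ such that*

$$\sum_{j\in S\setminus H}(|x(j)|-2\tau)_+\le8\tau k\ell\qquad\text{for all }x\in K.$$

*Proof.* Fix a power of two $N\le1/\tau$. Choose $x_1,\dots,x_N\in K$ in turn, each maximizing the size of

$$J_i=\{j\in S\setminus(J_1\cup\dots\cup J_{i-1}):|x_i(j)|\ge2N\tau\}.$$

For independent uniform bits $\delta_i$, the point $y=\frac1N\sum_i\delta_ix_i$ lies in $K$. If $j\in J_i$, flipping $\delta_i$ changes $y(j)$ by at least $2\tau$, so $|y(j)|\ge\tau$ with probability at least $1/2$. Hence $\sum_i|J_i|\le2k$.

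By the greedy choice, any $x\in K$ has at most $2k/N$ coordinates in $S\setminus\bigcup_iJ_i$ of magnitude at least $2N\tau$. Those of magnitude below $4N\tau$ contribute at most $8\tau k$. Let $H$ be the union of all the $J_i$ over the at most $\ell$ values of $N$. ∎

Let $H_0$ be the set obtained for $S=[d]$, $\tau=\epsilon$ and $k=V$. If $H$ attains $\rho([d])\le\sqrt W$, then $R(K,H\setminus H_0)\le2\epsilon|H|+8\epsilon V\ell$. Therefore

$$|H_0|\le2V\ell,\qquad R(K,[d]\setminus H_0)\le2\epsilon\sqrt W+8\epsilon V\ell. \tag{2}$$

### 4.1 The lower bound

Fix an algorithm that reads $Q\le md$ entries. We may assume that it never repeats a query and always outputs a point of $K$. By duplicating rows, it also solves instances with fewer than $m$ rows.

**Lemma 4.2.** *If $V\ge500$, then $Q=\Omega(mV)$. In all cases $mV=O(Q+m)$.*

*Proof.* Let $x^\circ$ attain $V\ge500$. Greedily form disjoint groups of coordinates $G_0,\dots,G_N$, each contributing between $100$ and $101$ to $V$. Then $N=\Omega(V)$ and $\|x^\circ_{G_\beta}\|\ge10\epsilon$. So there are vectors $u_\beta$ supported on $G_\beta$ with $\|u_\beta\|\le1$ and $u_\beta\cdot x^\circ=10\epsilon$.

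Set $a_m=u_0/2$ and $b_m=5\epsilon$. For $i<m$, set $a_i=(u_{\beta_i}-u_0)/2$ and $b_i=0$, with independent uniform $\beta_i\in[N]$. Since $f(x^\circ)=0$, a correct output has $u_0\cdot x\ge8\epsilon$. Now replace one uniformly random row $i<m$ by $-u_0/2$. Then $f(x^\circ/2)=-2.5\epsilon$, so a correct output has $u_0\cdot x\le7\epsilon$.

Run the algorithm on both instances with the same coins. The runs differ with probability at least $1/3$. This requires the first run to *find* row $i$, that is, to query it inside $G_{\beta_i}$. So the first run finds at least $(m-1)/3$ rows in expectation.

On the other hand, at most $2Q/N$ rows have $N/2$ or more of their groups examined. A query to an unfound row with fewer examined groups finds it with probability at most $2/N$. Hence $4Q/N\ge(m-1)/3$. ∎

Now fix $p$, write $S=S_p$, and put

$$B=Q+mV+m+d,\qquad\kappa=\sqrt{Bp}.$$

We will prove $\mathbb{E}\rho(S)=O(\ell^2\kappa)$. If $\kappa<1$, then $\mathbb{E}\rho(S)\le pd\le\kappa^2\le\kappa$. We therefore assume $\kappa\ge1$.

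**Lemma 4.3.** *With probability at least $1-2e^{-\ell}$, every $x\in K$ has fewer than $\lceil\ell\kappa\rceil$ coordinates $j\in S$ with $|x(j)|\ge2\epsilon$.*

*Proof.* Let $k=\lceil\ell\kappa\rceil$. The claim is trivial if $k>m$, since $m\ge\epsilon^{-2}$. Otherwise, whenever the claim fails for $S$, choose a violating point $x^\circ$ and $k$ such coordinates. Order them uniformly at random as $j_1,\dots,j_k$. Use the instance $a_i=\mathrm{sign}(x^\circ(j_i))e_{j_i}$, $b=0$.

Here $\sigma\ge2\epsilon$, so a correct output has $|x(j_i)|\ge\epsilon$ for all $i$. Extend the algorithm by reading every column $j$ for which its output has $|x(j)|\ge\epsilon$. There are at most $V$ such columns. With probability at least $2/3$, the extended algorithm reads all $k$ nonzero entries within $B$ queries.

For fixed coins, such a run is determined by the times and signs of its $k$ nonzero answers. There are at most $(2eB/k)^k$ choices. Each choice dictates $(j_1,\dots,j_k)$, and so occurs with probability at most $p^k/k!$. The claim thus fails with probability at most $\frac32(2e^2\kappa^2/k^2)^k\le2e^{-\ell}$. ∎

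In the next step the entries must take few values, since otherwise the value of one entry could encode the position of another. Let $\Gamma$ consist of the multiples of $1/(6\ell)$ in $[-1,1]$ and the numbers $\pm2^{-c}$ for $0\le c\le\lceil\log_2d\rceil$. Then $|\Gamma|\le15\ell$.

**Lemma 4.4.** *For each integer $1\le k\le\min\{\kappa,m\}$ there is a set $F_k\subseteq K$, not depending on $S$, with $\ln|F_k|\le I_k:=125\ell^2\kappa^2/k$ and the following property. With probability at least $1-e^{-\ell}$, every $u\in\Gamma^d$ supported on $S$ satisfies*

$$\max_{x\in K}u\cdot x\le\max_{y\in F_k}u\cdot y+2\epsilon\big(\sqrt k\|u\|+k\big).$$

*Proof.* A *label* consists of integers $n_1,\dots,n_k\in[d+1]$ and offsets $b_1,\dots,b_k$ from the grid $\{-1,-1+\epsilon,\dots\}\cap[-1,1]$. An instance with $k$ rows has this label if it has these offsets and $n_ia_i\in\Gamma^d$ for all $i$.

At most $|\Gamma|^{kd}$ instances share a label. Draw the algorithm's coins $\lceil kd\ln|\Gamma|\rceil$ times. By a union bound, some outcome gives a list of deterministic algorithms in which each of these instances is solved by at least one. Over all labels there are at most $e^{\ell k}$ pairs of a label and a listed algorithm.

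Call a nonzero answer a *hit*. A run on a labelled instance is determined by the pair, the times of the hits, and the elements of $\Gamma$ found at those times. Let $t=\lceil120\ell\kappa^2/k\rceil$, and let $F_k$ be the set of outputs of all such runs with fewer than $t$ hits. Since $k\le\kappa^2/k$,

$$|F_k|\le e^{\ell k}(1+Q|\Gamma|)^t\le e^{\ell(k+t)}\le e^{I_k}.$$

Draw a uniformly random map $\pi:[d]\to[k]$. Call the position $(i,j)$ *live* if $j\in S$ and $\pi(j)=i$. Any $t$ distinct positions are all live with probability at most $(p/k)^t$. So the probability that some run makes its first $t$ hits at live positions is at most

$$e^{\ell k}\binom Qt|\Gamma|^t\Big(\frac pk\Big)^t\le e^{\ell k}\Big(\frac{15e\ell\kappa^2}{kt}\Big)^t\le e^{\ell k-t}\le e^{-\ell}.$$

Suppose that no run does. Given $u$, let $x^\circ$ maximize $u\cdot x$ over $K$, and let $u_i$ be the restriction of $u$ to $\pi^{-1}(i)$. Put $n_i=\lfloor\|u_i\|\rfloor+1$ and $a_i=u_i/n_i$. Let $b_i$ be $a_i\cdot x^\circ$ rounded down to the grid.

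This labelled instance has $\sigma\ge0$, and all its nonzero entries are live. Some listed algorithm therefore outputs $y\in F_k$ with $a_i\cdot y\ge a_i\cdot x^\circ-2\epsilon$ for all $i$. Multiply by $n_i$, sum over $i$, and use $\sum_in_i\le\sqrt k\|u\|+k$. ∎

*Proof of Theorem 3.1.* Let $k_0$ be the largest power of two not exceeding $\min\{\kappa,m\}$. Assume the conclusions of Lemma 4.3 and of Lemma 4.4 for $k=1,2,4,\dots,k_0$. Assume also $|S|\le I_1$, which by (F3) fails with probability at most $e^{-\ell}$.

Lemma 4.1 with $\tau=2\epsilon$ gives $H\subseteq S$ with $|H|=O(\ell^2\kappa)$. Put $J=S\setminus H$ and $R=R(K,J)$. Then

$$\sum_{j\in J}(|x(j)|-4\epsilon)_+=O(\epsilon\ell^2\kappa)\qquad\text{for all }x\in K. \tag{3}$$

*Approximation at one scale.* Let $u$ be supported on $J$, with $\|u\|_\infty\le1$ and $\|u\|^2\le I_k$. Round each coordinate independently and without bias to a neighbouring element of $\Gamma$. The result $\tilde u$ is supported on $J$. It satisfies $|\tilde u(j)|\le2|u(j)|+1/d$, so $\|\tilde u\|\le3\sqrt{I_k}$.

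If $\tilde u'$ is an independent copy, Jensen's inequality and (F2) give

$$\mathbb{E}\max_{y\in K}(\tilde u-u)\cdot y\le\mathbb{E}\max_{y\in K}(\tilde u-\tilde u')\cdot y\le\frac R{6\ell}.$$

Apply Lemma 4.4 to $\tilde u$ and take expectations. For every $x\in K$,

$$u\cdot x\le\max_{y\in F_k}u\cdot y+\Delta,\qquad\text{where }\Delta=\frac R{6\ell}+O(\epsilon\ell\kappa)$$

can be taken the same for all $k$. By the minimax theorem, for each $x$ a single $y\in\mathrm{conv}\,F_k$ satisfies $u\cdot(x-y)\le\Delta$ for all such $u$. The polar of an intersection of centred balls is the convex hull of their polars. Hence, on the coordinates $J$,

$$x=y+v+w,\qquad y\in\mathrm{conv}\,F_k,\quad\|v\|_1\le\Delta,\quad\|w\|\le\Delta/\sqrt{I_k}. \tag{4}$$

*Chaining.* For $k\ge2$, apply (4) to each point of $F_{k/2}$. At most $e^{2I_k}$ vectors $w$ arise, so (F1) gives

$$R(F_{k/2},J)\le R(F_k,J)+3\Delta.$$

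Applying (4) with $k=1$ to all of $K$, and using $|J|\le I_1$, gives $R\le R(F_1,J)+2\Delta$. Altogether $R\le R(F_{k_0},J)+3\ell\Delta$. Absorbing the resulting term $R/2$, we obtain

$$R\le2R(F_{k_0},J)+O(\epsilon\ell^2\kappa).$$

*The coarsest scale.* If $\kappa>m$, then $k_0\ge\epsilon^{-2}/2$, and (F1) gives $R(F_{k_0},J)=O(\epsilon\ell\kappa)$.

If $\kappa\le m$, then $I_{k_0}=O(\ell^2\kappa)$. For $y\in F_{k_0}$, let $y'$ be $y$ clipped coordinatewise at $4\epsilon$. By (3), clipping changes the width on $J$ by $O(\epsilon\ell^2\kappa)$. The quantity $\|y'_S\|^2/(16\epsilon^2)$ is a sum of independent $[0,1]$-valued variables with mean at most $pV$. Moreover $pV\le\kappa$, because $V\le m$ and so $(pV)^2\le pmV$.

The set $F_{k_0}$ does not depend on $S$. So by (F3) and a union bound, with probability at least $1-e^{-\ell}$ we have $\|y'_S\|^2=O(\epsilon^2\ell^2\kappa)$ for all $y\in F_{k_0}$. Now (F1) gives $R(F_{k_0},J)=O(\epsilon\ell^2\kappa)$.

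Thus $\rho(S)\le|H|+R/\epsilon=O(\ell^2\kappa)$, except with probability $O(\ell e^{-\ell})=O(1/d)$. Since $\rho(S)\le d$ always, $\mathbb{E}\rho(S)=O(\ell^2\sqrt{Bp})$. This holds for every $p$, so $W=O(\ell^4B)$. Lemma 4.2 completes the proof. ∎

### 4.2 The upper bound

Put $\bar W=C\ell^4(1+W+V/\epsilon^2)$ for a large absolute constant $C$. We first construct bounded convex functions that are curved along all but a few coordinates.

**Lemma 4.5.** *Let $0<\theta\le\epsilon$ and $D\in[d]$. There is a convex function $\psi_{\theta,D}$ on $K$, with range of length at most $2\bar W\epsilon^2/(D\theta)$, that has the following property. For each $x\in K$ there are a vector $z$ and a set $\mathcal E$ of fewer than $D$ coordinates such that, for all $y\in K$ and $j\notin\mathcal E$,*

$$\psi_{\theta,D}(y)\ge\psi_{\theta,D}(x)+z\cdot(y-x)+(|y(j)-x(j)|-2\theta)_+.$$

*Proof.* Let $r=\lceil\bar W\epsilon^2/(D\theta^2)\rceil$, so that

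$$\epsilon\sqrt{r/D}\le\theta r/\sqrt{\bar W}. \tag{5}$$

A *state* is a pair $(t,z)$ with $0\le t\le r$, $z\in\mathbb{Z}^d$ and $\|z\|_1\le t$. Let $h(z)=\max_{x\in K}z\cdot x$ and $U_r(z)=h(z)$. For $t<r$, let $U_t(z)$ be the $D$-th largest of the numbers

$$\tfrac12\big(U_{t+1}(z+e_j)+U_{t+1}(z-e_j)\big),\qquad j\in[d]. \tag{6}$$

By convexity and induction, $U_t(z)\ge h(z)$. Let $G(t,z)$ be the set of coordinates for which (6) is at least $U_t(z)$. It has at least $D$ elements.

We claim that $U_0(0)<\theta r$. Consider a walk from $z_0=0$ that picks some $j\in G(t,z_t)$ and adds $\pm e_j$ with a fresh uniform sign. Then $U_t(z_t)$ is a submartingale, so $U_0(0)\le\mathbb{E}h(z_r)$.

Suppose the walk can be run inside a fixed set $J$, using each coordinate at most $\lambda$ times. Draw $\lambda$ signs for each $j\in J$ in advance, and let $\xi(j)$ be their sum, with $\xi=0$ outside $J$. Then $z_r$ is the conditional mean of $\xi$ given the walk. Jensen's inequality gives

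$$U_0(0)\le\mathbb{E}h(\xi). \tag{7}$$

*Case 1: $r\theta^2>1$.* For any walk, $\mathbb{E}h(z_r)\le\mathbb{E}\|z_r\|\le\sqrt r<\theta r$.

*Case 2: $p:=16\ell r/D\le1$.* There are at most $e^{\ell r}$ states with $t<r$. By (F3), with probability greater than $1/2$ the set $S_p$ meets every $G(t,z)$ in at least $2r$ coordinates. By Markov's inequality, $\rho(S_p)\le2\sqrt{Wp}$ with probability at least $1/2$. Fix a set $S$ with both properties, and let $H$ attain $\rho(S)$. By (5),

$$\epsilon|H|+R(K,S\setminus H)\le8\theta r\sqrt{\ell W/\bar W}<\theta r.$$

In particular $|H|<r$, so the walk can be run in $S\setminus H$ without repeating a coordinate. Now (7) with $\lambda=1$ gives $U_0(0)\le R(K,S\setminus H)<\theta r$.

*Case 3: $r\theta^2\le1$ and $D<16\ell r$.* Here $D\ge\bar W\epsilon^2\ge2|H_0|$. Take $\lambda=\lceil2r/D\rceil\le18\ell r/D$. At any step, fewer than $D/2$ coordinates have been used $\lambda$ times, so the walk can be run in $[d]\setminus H_0$. We have $\mathbb{E}\max_j|\xi(j)|\le\sqrt{2\lambda\ln(2d)}$. By (7), (F2), (2), (5) and $V^2\le V/\epsilon^2$,

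$$U_0(0)\le6\ell\sqrt{r/D}\,\big(2\epsilon\sqrt W+8\epsilon V\ell\big)=O(\theta r/\sqrt C)<\theta r.$$

This proves the claim. Now define

$$\psi(x)=\max_{(t,z)}\,\big[z\cdot x-U_t(z)-\theta t\big].$$

The term of $(t,z)$ is at most $-\theta t$, and the term of $(0,0)$ exceeds $-\theta r$. So $\psi$ takes values in $(-\theta r,0]$, and every maximizing state has $t<r$. If $r=1$, then $\psi$ is constant. Otherwise $\theta r\le2\bar W\epsilon^2/(D\theta)$. This proves the bound on the range.

Let $(t,z)$ be a maximizing state at $x$, so that $\psi(y)\ge\psi(x)+z\cdot(y-x)$. Let $\mathcal E$ be the set of coordinates for which (6) exceeds $U_t(z)$. It has fewer than $D$ elements.

For $j\notin\mathcal E$, the terms of the two states $(t+1,z\pm e_j)$ at $x$ sum to at least $2\psi(x)-2\theta$. Each is at most $\psi(x)$, so each is at least $\psi(x)-2\theta$. Evaluating these terms at $y$ gives, for both signs,

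$$\psi(y)\ge\psi(x)+z\cdot(y-x)\pm(y(j)-x(j))-2\theta.\qquad∎$$

Let $\theta$ range over $\epsilon2^{-c}$ for $0\le c\le\lceil\log_2d\rceil$, and let $D$ range over the powers of two in $[d]$. The convex function

$$\Psi=\sum_{\theta,D}\frac{D\theta}{\epsilon^2}\,\psi_{\theta,D}$$

has range of length at most $2\ell^2\bar W$.

**Lemma 4.6.** *Let $a$ and $x^*$ be jointly distributed, with $\|a\|\le1$, $x^*\in K$ and $\mathbb{E}x^*=x$. If $\mathbb{E}[a\cdot(x^*-x)]>7\epsilon$, then some coordinate $j$ satisfies*

$$\mathbb{E}\,\Psi\big(\mathbb{E}[x^*\mid a(j)]\big)\ge\Psi(x)+\ell^{-2}.$$

*Proof.* Put $\zeta_j=\mathbb{E}[x^*(j)\mid a(j)]-x(j)$. The hypothesis says that $\sum_j\mathbb{E}[a(j)\zeta_j]>7\epsilon$.

The smallest value of $\theta$ with $\theta\ge\epsilon|a(j)|$ is at most $2\epsilon|a(j)|+\epsilon/d$. Using this value in $|\zeta_j|\le2\theta+(|\zeta_j|-2\theta)_+$ gives

$$|a(j)\zeta_j|\le4\epsilon\,a(j)^2+\frac{2\epsilon}d+\sum_\theta\frac\theta\epsilon(|\zeta_j|-2\theta)_+.$$

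Hence the numbers $c_{\theta,j}=\theta\epsilon^{-2}\,\mathbb{E}(|\zeta_j|-2\theta)_+$ sum to more than $1$.

For fixed $\theta$, their sum over $j$ is at most $\sum_DD\,c_{\theta,(D)}$, where $c_{\theta,(D)}$ is the $D$-th largest of them. So for some $\theta$ and $D$, at least $D$ coordinates have $Dc_{\theta,j}\ge\ell^{-2}$. One of them lies outside the set $\mathcal E$ of Lemma 4.5.

Apply that lemma with this $j$ and $y=\mathbb{E}[x^*\mid a(j)]$. Since $\mathbb{E}y=x$, the corresponding summand of $\Psi$ grows by at least $Dc_{\theta,j}$ in expectation. By convexity, no other summand decreases in expectation. ∎

*Proof of Theorem 3.2.* Fix a prior on a finite family of instances and run Algorithm 1. The process $\hat x$ is a martingale in $K$. Let $x_{T+1}$ be its final value.

*Number of entries.* The process $\Psi(\hat x)$ is a submartingale, and each query in step (f) raises it by at least $\ell^{-2}$ in conditional expectation. So step (f) makes at most $2\ell^4\bar W$ queries in expectation.

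Step (c) costs $m$ entries per distinct column. For $j\notin H_0$, Doob's inequality gives

$$\Pr\big[\max_t|x_t(j)|\ge3\epsilon\big]\le\mathbb{E}(|x^*(j)|-2\epsilon)_+/\epsilon.$$

By Lemma 4.1 these probabilities sum to at most $8V\ell$. In each round, a column with $|x_t(j)|<3\epsilon$ is chosen with probability at most $9\epsilon^2V$. Counting $H_0$ as well, $O(V\ell)$ distinct columns are read in expectation. The expected total is $O(\ell mV+\ell^4\bar W)=\tilde O(1+mV+W)$, since $m\ge\epsilon^{-2}$.

*The primal player.* Let $\mu_t(i)=a_i\cdot x_t-b_i$. We have $a_{i_t}\cdot x^*-b_{i_t}\ge\sigma$, and step (f) ensures $\mathbb{E}[a_{i_t}\cdot(x^*-x_{t+1})]\le7\epsilon$. Therefore

$$\mathbb{E}[q_t\cdot\mu_t]=\mathbb{E}\mu_t(i_t)\ge\mathbb{E}\sigma-7\epsilon-\mathbb{E}\|x_{t+1}-x_t\|.$$

Martingale increments are orthogonal, so $\sum_t\mathbb{E}\|x_{t+1}-x_t\|^2\le1$. By Cauchy–Schwarz,

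$$\mathbb{E}\sum_tq_t\cdot\mu_t\ge T(\mathbb{E}\sigma-8\epsilon). \tag{8}$$

*The dual player.* Condition on the instance and on the earlier rounds. Then $\tilde v_t(i)$ has mean $\mu_t(i)$ and second moment at most $4$. Since $(|y|-1/\epsilon)_+\le\epsilon y^2/4$, clipping changes the mean by at most $\epsilon$.

Using $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\epsilon(v_t(i)-\mu_t(i))}$ is at most $e^{5\epsilon^2}$. It follows that

$$\mathbb{E}\max_i\sum_t(v_t(i)-\mu_t(i))\le\frac{\ln m}\epsilon+5\epsilon T\le6\epsilon T.$$

The same inequality for $e^y$, applied to $\|w_t\|_1$, gives the usual regret bound

$$\sum_tq_t\cdot v_t\le\min_i\sum_tv_t(i)+\frac{\ln m}\epsilon+\epsilon\sum_{t,i}q_t(i)v_t(i)^2.$$

Together these yield $\mathbb{E}\sum_tq_t\cdot\mu_t\le T(\mathbb{E}f(\bar x)+12\epsilon)$. With (8), we get $\mathbb{E}[\sigma-f(\bar x)]\le20\epsilon$.

*Removing the prior.* Stop the algorithm at ten times our bound on its expected number of entries. By Markov's inequality it has error at most $200\epsilon$ with probability at least $4/5$.

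Now round entries towards zero to multiples of $\epsilon/d$, and offsets to multiples of $\epsilon$. This changes $f$ by at most $2\epsilon$ and leaves finitely many instances. The guarantee above holds for every prior on them. By the minimax theorem, one randomized algorithm has error at most $204\epsilon$ with probability at least $4/5$ on every instance. Finally, replace $\epsilon$ by $\epsilon/204$. ∎

## 5 Application to Semidefinite Programs

Let $d=n^2$ and let $K$ consist of positive semidefinite matrices, so that (1) is an SDP. In this section $\epsilon\le1/30$ and $m,n\ge\epsilon^{-2}$.

Call $K$ *spectral* if it is invariant under orthogonal conjugation and $0\preceq Y\preceq X\in K$ implies $Y\in K$. Its *numerical rank* is

$$N=\max_{X\in K}\sum_i\min\{1,\lambda_i(X)^2/\epsilon^2\}\le\epsilon^{-2}.$$

**Theorem 5.1.** *If a spectral domain contains $\{X\succeq0:\mathrm{Tr}\,X\le1\}$, then $Q=\tilde\Theta(m/\epsilon^2+n^2N)$.*

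Let $\xi$ be the matrix with independent uniform signs on $S_p$ and zeros elsewhere. The matrix Bernstein inequality [16, Theorem 6.1.1] gives

$$\mathbb{E}\|\xi\|_{\mathrm{op}}\le\sqrt{2np\ln(2n)}+\tfrac13\ln(2n)\le\ell(\sqrt{np}+1). \tag{9}$$

Lower bounds on $W$ come from the following lemma.

**Lemma 5.2.** *Let $\theta\le\epsilon$ and $k\in[n]$. Suppose that $K$ contains $\frac\theta2\sum_{(j,l)}(e_j\pm e_l)(e_j\pm e_l)^\top$ for every set of at most $k$ disjoint pairs and every choice of signs. Then $W=\Omega(n^2k\theta^2/\epsilon^2)$.*

*Proof.* Take $p=k/(8n^2)$ and $S=S_p$. Call an off-diagonal position $(j,l)\in S$ *isolated* if no other position of $S$ involves $j$ or $l$. The number $M$ of isolated positions satisfies

$$\mathbb{E}M\ge n(n-1)p(1-4np)\ge k/32.$$

Since $\min\{M,k\}\ge M-|S|(|S|-1)/k$, we get $\mathbb{E}\min\{M,k\}\ge k/64$.

For any $H\subseteq S$, match the signs on up to $k$ isolated positions outside $H$. This gives $R(K,S\setminus H)\ge\frac\theta2(\min\{M,k\}-|H|)$. Hence $\rho(S)\ge\frac\theta{2\epsilon}\min\{M,k\}$, and the bound on $W$ follows. ∎

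*Proof of Theorem 5.1.* The matrix with all entries $1/n$ lies in $K$, so $V=\epsilon^{-2}$. Lemma 4.2 then gives $m=O(Q)$.

Also $n^2=O(Q)$. Indeed, for a single constraint $e_je_l^\top$ at a random position, a correct output has $X(j,l)>1/3$. The run that sees only zeros reads $Q$ positions and outputs at most nine such entries, so $Q+9\ge2n^2/3$. By Theorems 3.1 and 3.2, it remains to show $W=\tilde\Theta(n^2N)$.

*Lower bound.* Take $X$ attaining $N$, with its eigenvalues in decreasing order. For some power of two $k$, the number $\theta=\min\{\epsilon,\lambda_k(X)\}$ satisfies $k\theta^2/\epsilon^2\ge N/\ell$. The domain contains $\theta$ times every orthogonal projection of rank at most $k$, so Lemma 5.2 applies.

*Upper bound.* Write $X\in K$ as $X'+X''$, where $X'$ carries the eigenvalues above $\epsilon$. Then $\|X''\|\le\epsilon\sqrt N$.

The integer $k=\lfloor\mathrm{Tr}X'/\epsilon\rfloor$ lies between $\mathrm{rank}\,X'$ and $\epsilon^{-2}\le n$. Averaging over permutations of the top $k$ eigenvalues of $X$ gives a matrix in $K$ with $k$ eigenvalues at least $\epsilon$. So $k\le N$ and $\mathrm{Tr}X'\le2\epsilon N$. Taking $H=\emptyset$ and using (9),

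$$\mathbb{E}\rho(S_p)\le n\sqrt{Np}+2N\ell(\sqrt{np}+1).$$

If $pn^2\ge N$, this is $O(\ell n\sqrt{Np})$, because $N\le n$. Otherwise $\mathbb{E}\rho(S_p)\le pn^2\le n\sqrt{Np}$. ∎

For $K=\{X\succeq0:\sum_i\lambda_i(X)^\nu\le1\}$ with $1\le\nu\le2$, we have $\lfloor\epsilon^{-\nu}\rfloor\le N\le\epsilon^{-\nu}$. Hence

$$Q=\tilde\Theta\Big(\frac m{\epsilon^2}+\frac{n^2}{\epsilon^\nu}\Big).$$

At $\nu=2$ this agrees with the lower bound of [6]. At $\nu=1$ it shows that the term $n^2/\epsilon^2$ in [1, Theorem 3.3] does not hold as a bound on entries over the trace-bounded cone. We make no claim about that theorem as a statement on running time.

The formula also covers domains that are not spectral.

**Theorem 5.3.** *Let $K=\{X\succeq0:\mathrm{Tr}\,X\le1,\ X(j,j)\le\delta\text{ for all }j\}$ with $1/n\le\delta\le\epsilon$. Then $Q=\tilde O((m+\delta n^2)/\epsilon^2)$ and $Q+n^2=\tilde\Omega((m+\delta n^2)/\epsilon^2)$.*

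*Proof.* As before, $V=\epsilon^{-2}$ and $m=O(Q)$. Lemma 5.2 with $\theta=\delta$ and $k=\lfloor1/\delta\rfloor$ gives $W=\Omega(\delta n^2/\epsilon^2)$.

Every entry of $X\in K$ has magnitude at most $\delta$. Together with (9), this gives

$$\epsilon\,\mathbb{E}\rho(S_p)\le\min\{\delta pn^2,\ \ell(\sqrt{np}+1)\}\le2\ell n\sqrt{\delta p},$$

where we use the first term if $\delta pn^2\le1$ and the second otherwise. So $W=\tilde\Theta(\delta n^2/\epsilon^2)$, and Theorems 3.1 and 3.2 apply. ∎

The case $\delta=1/n$ is the normalized domain of the MAX-CUT relaxation, with its diagonal constraints written as inequalities.

## 6 Conclusions

For convex domains in the unit ball that contain the origin, and at least $\epsilon^{-2}$ constraints, we have determined the number of entries needed to solve (1), up to polylogarithmic factors and an additive $m+d$. It is governed by the number of large coordinates of a feasible point and by the trimmed width of the domain on random coordinates.

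Our algorithm computes conditional expectations and is not efficient. Whether the same number of entries suffices in polynomial time, given a projection oracle for the domain, remains open. We also leave open the case of fewer than $\epsilon^{-2}$ constraints, and the removal of the additive $m+d$.
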